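# Optimal Calibration of Reachable Sets Using Focused Pick-to-Learn

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learned reachable set needs a certificate before it can be trusted, and each sample behind the certificate costs a rollout. Approximate Pick-to-Learn chooses its training samples actively, but it certifies with $n$ uniform samples that are reused at every iteration. Its bound exceeds the target risk by a slack of order $n^{-1/2}$, and we show that the reuse can invalidate it. Our method, Focused Pick-to-Learn, also chooses the calibration samples actively. Its bound holds for every learner and every measurable value function. Among calibration sets drawn before learning, its slack is optimal up to a universal constant for every quality of the sampling heuristic and every number of iterations. With $n$ additional rollouts, the slack is $o(n^{-1/2})$ on every problem. For $d$-dimensional problems with smoothness $s$ and a nondegenerate boundary, it is of order $n^{-1/2-s/(d-1)}+n^{-1}$, and no valid method does better.

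## I. INTRODUCTION

Learning has extended reachability analysis to systems that are too large for grid-based solvers [2], [3]. A learned set can misclassify states, so it is usually checked against sampled rollouts before use [4], [5]. Deglurkar, Smith, Li, and Tomlin [1] proposed to reduce the number of rollouts by active learning. Their main theorem bounds the risk of the final set by a target $\alpha$, plus a conformal slack $\epsilon_\alpha$, plus a compression term that vanishes as the unlabeled pool grows.

However, two difficulties remain. First, one calibration set both steers and stops the learner, while the proof treats the final hypothesis as independent of that set. Second, the set is sampled uniformly. A slack $\epsilon_\alpha$ therefore costs on the order of $\alpha/\epsilon_\alpha^2$ rollouts, even when the sampling heuristic locates the errors well.

We treat both difficulties together. Our key observation is that a heuristic orders the states, so that one pilot sample can evaluate all monotone sampling densities at once, with no penalty for their number. We choose the best density, draw one calibration set from it, and use that set only to decide when to stop. States where errors are rare enough receive no further samples, and reuse costs nothing there. Our contributions are:

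- We give a counterexample to the main theorem of [1] (Proposition 1). We replace that theorem by a generalization bound that holds under reuse and includes a termination guarantee (Theorem 1).
- We prove that the new slack is optimal for every error profile of the heuristic, although the algorithm does not know the profile (Theorem 2).
- We determine how the optimal slack depends on the state dimension, a matter raised in the conclusion of [1]. For nondegenerate Lipschitz problems in two or three dimensions, the cost falls from $\epsilon_\alpha^{-2}$ to $\epsilon_\alpha^{-1}$ rollouts (Theorem 3).

Section II reviews earlier work and Section III fixes the setting. Section IV presents the method, Section V derives its rates, and Section VI concludes. Full proofs are in the Appendix.

## II. RELATED WORK

### A. Certifying Learned Reachable Sets

Lin and Bansal [4], [5] certify a level set of a learned value function from IID rollouts. Dietrich *et al.* [6] compare the holdout, conformal and scenario forms of such certificates. Pick-to-Learn [7], [8] avoids a holdout set by using the compression bounds of [9], which are now known to be tight [10]. The work [1] extends Pick-to-Learn to an unlabeled pool. All of these methods certify with samples from the distribution that defines the risk. We optimize the distribution from which the certifying samples are drawn.

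### B. Guarantees for Reused and Actively Sampled Data

It is well known that a reused holdout set can be overfitted, and that a union bound restores validity when feedback is limited [11], [12]. We use that device.

Our risk estimator is also of a known type. It combines a control variate with the allocation principle of Neyman [13], as do active risk estimation [14], prediction-powered inference [15], and active inference [16] in various forms. Regret bounds for learning an allocation are given in [17] for fixed strata and in [18] for anytime-valid risk control. To our knowledge, these works do not determine the best possible slack of a reused calibration set. We do so at every sample size, up to universal constants.

Section V builds on two ideas from numerical analysis. Bernard *et al.* [19] use dyadic refinement to estimate a failure probability of a Lipschitz function at the deterministic rate $n^{-1/(d-1)}$, given the Lipschitz constant. The gain of $n^{-1/2}$ from randomization, and lower bounds by bump functions, go back to Bakhvalov [20]; see [21] for the dependence on confidence. Those error guarantees require the smoothness assumption to be true, whereas our certificate remains valid when it fails.

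## III. PROBLEM DEFINITION

Let $P$ be the uniform distribution on $\mathcal X=[0,1]^d$. A fixed policy generates the trajectory $\xi_x$ from the state $x$. For a target function $r$, a constraint function $c$ and a discount $\gamma\in(0,1)$, the reach-avoid value is

$$V(x)=\max_{0\le i\le T}\min\Big\{\gamma^i r(\xi_x(i)),\ \min_{0\le j\le i}\gamma^j c(\xi_x(j))\Big\}. \tag{1}$$

To *label* $x$ is to perform this rollout, which is our only access to the system. Every measurable function can occur as $V$, since static dynamics with $c=r$ give $V=r$. All our hard instances have this form.

For a hypothesis $h:\mathcal X\to\mathbb R$, the binary error of [1] and the corresponding risk are

$$e_h(x)=\mathbf 1\{\operatorname{sgn}h(x)\ne\operatorname{sgn}V(x)\},\qquad R(h)=E[e_h].$$

A learner produces at most $k$ iterates $h_1,\dots,h_k$. We want to return an iterate $h_f$ and a number $U$ such that $R(h_f)\le U$ with confidence $1-\beta$. If some iterate meets the target risk $\alpha$, the *slack* $U-\alpha$ should be small. For a sample size $n$, write

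$$\tau=\frac{\ln(4k/\beta)}{n},\qquad \tau_0=\frac{\ln(4/\beta)}{n}.$$

Only labels are counted as cost. Integrals against $P$ that involve no labels are treated as exact, which corresponds to an unlimited supply of unlabeled states. All functions are assumed measurable.

## IV. FOCUSED PICK-TO-LEARN

Section IV-A recalls the method of [1] and shows why it must be changed. Section IV-B describes how we choose the calibration set, and Section IV-C states the guarantees.

### A. The Approximate Pick-to-Learn Algorithm

The algorithm of [1] has an unlabeled pool $D$ of size $n_D$, a labeled uniform sample $C$ of size $n_C$, and heuristics $a_h$ and $\mu_h>0$. At each iteration, $\lambda$ is the $\lceil(1-\alpha)(n_C+1)\rceil$-th smallest value of $|e_h-a_h|/\mu_h$ on $C$. The algorithm finds the unused pool state that maximizes $\hat e=a_h+\lambda\mu_h$. It stops if this maximum is below a threshold $\omega$. Otherwise it labels the state, adds it to the training set $Q$, and retrains.

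Theorem 1 of [1] asserts that

$$\Pr\big[R(h_f)\le\bar\epsilon(|Q|,\delta)+\alpha+\epsilon_\alpha\big]\ge1-\beta-\delta. \tag{2}$$

Here $\bar\epsilon$ is the compression bound of [9]. The slack $\epsilon_\alpha$ comes from a Beta law and has order $\sqrt{\alpha\ln(1/\beta)/n_C}$ for large $n_C$. That law requires a score chosen independently of $C$, but Lemma 2 of [1] applies it to the final hypothesis.

**Proposition 1.** *Fix $\alpha,\epsilon_\alpha,\delta,\omega\in(0,1)$ with $\alpha+\epsilon_\alpha<1$, and any $n_C$ for which $\lambda$ is defined. There are a system, a learner and heuristics with $\mu_h=0.1\,a_h$ for which the probability in (2) tends to zero as $n_D\to\infty$.*

The relation $\mu_h=0.1\,a_h$ is the one used in the experiments of [1]. Under it, $C$ affects only the stopping time, and this is already enough to break (2).

### B. Adapting the Calibration Set to the Heuristic

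Fix a *reference* hypothesis $g$ and a heuristic $a_g$ before drawing the calibration samples. One may take the initial learned value function with the boundary heuristic $a_g=1-|g|/\sup|g|$ of [1]. Order the states by decreasing $a_g$, with ties broken by the first coordinate. The *rank* $\rho(x)$ is the mass of the states that precede $x$. It is uniform on $[0,1]$.

A *design* consists of:

- a nondecreasing function $\psi:(0,1]\to\{1,\frac12,\frac14,\dots\}$ with finitely many values, extended by $\psi(0)=0$;
- a cutoff $\kappa\in[0,1]$ with $\psi(\kappa)\le\frac12$.

The design samples states with density

$$\frac{\mathbf 1\{\psi(\rho(x))<1\}}{Z\,\psi(\rho(x))},\qquad Z=\int_0^1\frac{\mathbf 1\{\psi(t)<1\}}{\psi(t)}\,dt. \tag{3}$$

If $Z=0$, it takes no samples. Beyond the cutoff, we use disagreement with $g$ as a proxy for the error of $h$:

$$\tilde e_h(x)=\mathbf 1\{\rho(x)>\kappa,\ \operatorname{sgn}h(x)\neq\operatorname{sgn}g(x)\}.$$

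Given a set $C_2$ of $n$ independent draws from (3), we estimate the risk by

$$\hat R(h)=E[\tilde e_h]+\frac Zn\sum_{x\in C_2}\psi(\rho(x))\big(e_h(x)-\tilde e_h(x)\big). \tag{4}$$

The accuracy of (4) near risk $\alpha$ is governed by

$$J(\psi,\kappa)=\alpha\,\psi(\kappa)+E\big[e_g\,\psi(\rho)\mathbf 1\{\rho>\kappa\}\big]+\tau Z. \tag{5}$$

Let $\hat J$ be (5) with the expectation replaced by an average over a uniform pilot sample $C_1$ of size $n$.

Minimizing $\hat J$ is a finite problem. Raise $\psi$ at each point to its value at the next pilot rank, and to $1$ after the last pilot rank. Lower $\kappa$ to the nearest pilot rank or to $0$. These changes do not increase $\hat J$. Only finitely many of the resulting designs have $\hat J\le1$, and $\psi\equiv1$ is one of them.

**Algorithm 1: Focused Pick-to-Learn**

1. Label $n$ uniform states to form $C_1$.
2. Choose a design minimizing $\hat J$, and set $\hat\epsilon=12(\min\hat J+\tau_0)$.
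3. Label $n$ states drawn from (3) to form $C_2$.
4. For $t=1,\dots,k$:
   - If $\hat R(h_t)\le\alpha+\hat\epsilon/4$, return $h_f=h_t$ and $U=\alpha+\hat\epsilon$.
   - Otherwise, if $t<k$, obtain $h_{t+1}$ by the pick and retraining step of [1], computing $\lambda$ from $C_1$.
5. Return $h_f=h_k$ and $U=1$.

### C. Certifying the Final Hypothesis

A *profile* of the reference is a nonincreasing function $v:(0,1]\to[0,1]$ such that

$$P(e_g=1,\ \rho>t)\le\int_t^1v\qquad\text{for all }t\in[0,1].$$

Every reference has the profile $v\equiv1$. An informative heuristic also admits a profile that decays quickly. Define

$$\theta_\alpha=\max\Big\{\vartheta\in[0,1]:\int_0^1\min\{v,\vartheta\}\le\alpha\Big\},\qquad \theta=\max\{\theta_\alpha,\tau\},$$

$$w=\min\{v,\theta\},\qquad \Phi(v)=\int_0^1\min\big\{w,\sqrt{\tau w}\big\}. \tag{6}$$

**Theorem 1.** *Fix $\alpha\in[0,1]$, $\beta\in(0,1)$ and $n,k\geq1$. For every system, learner, reference and heuristic, the following hold together with probability at least $1-\beta$:*

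*(a) $R(h_f)\le U$.*

*(b) Algorithm 1 returns $U=\alpha+\hat\epsilon$ no later than the first iterate whose risk is at most $\alpha$, if there is one.*

*(c) For every profile $v$ of the reference,*

$$\hat\epsilon\le96\,\Phi(v)+24\,\tau_0.$$

*Proof sketch.* The sets $\{e_g=1,\rho>t\}$ are nested, so the pilot bounds all their masses at once. This bounds $J$ for every design. Until the loop stops, every answer it receives from $C_2$ is the same, so only $k$ hypotheses can ever be tested. An exponential moment bound for (4) then gives (a) and (b). For (c), we compare with a design in which $\psi$ is about $\sqrt{\tau/w}$. ∎

For example, suppose that all errors of $g$ lie in the top fraction $b$ of the ranking. Then $\mathbf 1_{(0,b]}$ is a profile, and (6) equals

$$\Phi_b=\max\Big\{\sqrt{\min\{\alpha,b\}\,b\,\bar\tau},\ b\bar\tau\Big\},\qquad\bar\tau=\min\{\tau,1\}. \tag{7}$$

At $b=1$ this is the order $\sqrt{\alpha\tau}+\tau$ that a union bound gives for a uniform calibration set. For smaller $b$, the first term shrinks by at least the factor $\sqrt b$ and the second by the factor $b$. Moreover, $\Phi(v)\le\int v$ however large $k$ is, so the cost of reuse saturates.

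To state optimality, let an *instance* consist of a system, a reference with its heuristic, and a fixed list $h_1,\dots,h_k$. A *procedure* labels at most $3n$ states and returns a member $h_f$ of the list and a bound $U$. It may choose the states adaptively and at random, and it sees no other labels. We say that a procedure:

- is *valid* if $\Pr[R(h_f)>U]\le\beta$ on every instance;
- *attains slack $\epsilon$* on a class if $\Pr[U\le\alpha+\epsilon]\ge3/4$ on each instance of the class with $\min_tR(h_t)\le\alpha$;
- *samples in advance* if it chooses its states before seeing the list, as both [1] and Algorithm 1 do for calibration.

**Theorem 2.** *Let $\alpha\le1/4$, $\beta\le1/10$ and $\tau_0\le1$. Let $v:(0,1]\to[0,1]$ be nonincreasing. Suppose a valid procedure samples in advance and attains slack $\epsilon$ on the instances with profile $v$. Then, even if it knows $v$,*

$$\epsilon\ge\max\{\Phi(v)/1600,\ \tau_0/14\}.$$

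Thus $\Phi(v)+\tau_0$ is the exact order of the optimal slack, and one algorithm attains it for all profiles. Taking $v\equiv1$ shows that the dependence on $\ln k$ cannot be removed in the worst case.

**Remark 1.** Theorem 1 uses nothing about the pick rule except that it does not look at $C_2$. The learner may be randomized, may label arbitrary states, and may train on $C_1$.

## V. RATES FOR REACH-AVOID PROBLEMS

**Setup.** We now spend up to $n$ further rollouts on building the reference, for a total of at most $3n$ calibration labels. Fix integers $d\ge2$ and $s\ge1$, and a constant $H\ge2$. Let $\mathcal S$ be the class of systems with the following properties:

- For each $i\le T$, the functions $x\mapsto\gamma^ir(\xi_x(i))$ and $x\mapsto\gamma^ic(\xi_x(i))$ have partial derivatives of orders $0,\dots,s-1$ that are bounded by $H$ and $H$-Lipschitz in the maximum norm.
- The boundary is nondegenerate: $P(|V|\le t)\le Ht$ for all $t>0$.

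The case $s=1$ covers Lipschitz closed-loop dynamics with Lipschitz $r$ and $c$. For larger $s$, the value $V$ itself may still have kinks.

**Theorem 3.** *(a) There is a rule for building the reference such that, for every system and all fixed $\alpha,\beta,k$, Algorithm 1 has $E[\hat\epsilon]=o(n^{-1/2})$.*

*(b) Let $b=n^{-s/(d-1)}$. There is a rule for building the reference, not using $H$, such that on every system in $\mathcal S$, Theorem 1(c) gives $\hat\epsilon\le K_1(\Phi_b+\tau_0)$.*

*(c) Let $\alpha\le1/4$, $\beta\le1/10$ and $\tau_0\le1$. A valid procedure that samples in advance and attains slack $\epsilon$ on $\mathcal S$ has $\epsilon\ge K_2(\Phi_b+\tau_0)$. If $\alpha\ge b$, this holds for all valid procedures.*

*The positive constants $K_1,K_2$ depend only on $d,s,H$.*

**Results and Discussion.** For fixed $\alpha\in(0,1/4]$ and large $n$, the optimal slack on $\mathcal S$ among all valid procedures has order

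$$n^{-s/(d-1)}\min\Big\{1,\sqrt{\frac{\ln(k/\beta)}n}\Big\}+\frac{\ln(1/\beta)}n .$$

Table I converts this into numbers of rollouts.

*TABLE I: Order of the number of calibration labels needed for slack $\epsilon$, with $\alpha,\beta,k$ fixed. Our entries in the last four rows are optimal.*

| Setting | Prescribed in [1] | Ours |
|---|---|---|
| Any fixed system | $\epsilon^{-2}$ | $o(\epsilon^{-2})$ |
| $s=1$, $d=2,3$ | $\epsilon^{-2}$ | $\epsilon^{-1}$ |
| $s=1$, $d=4$ | $\epsilon^{-2}$ | $\epsilon^{-6/5}$ |
| $s=1$, $d=12$ | $\epsilon^{-2}$ | $\epsilon^{-22/13}$ |
| $s\ge(d-1)/2$ | $\epsilon^{-2}$ | $\epsilon^{-1}$ |

When $\alpha$ is fixed, the reference eventually becomes more accurate than the target. The gain does not depend on this. Theorem 3(b) is uniform in $\alpha$, and (7) keeps the factor $\sqrt b$ when the learner is far more accurate than the reference.

**Remark 2.** These are comparisons of orders, and we report no simulations. Our constants are not optimized. With the hundred or so calibration samples used in [1], an exact binomial test with a union bound is the numerically better repair.

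## VI. CONCLUSIONS

We have (1) shown that reuse of the calibration set can invalidate the guarantee of Approximate Pick-to-Learn and (2) given a valid replacement whose slack has optimal order. A poor heuristic never harms validity, and a good one provably reduces the cost of certification. For regular systems, the saving is polynomial in the accuracy.

Theorem 2 concerns calibration sets drawn in advance. Results on agnostic active learning [23] suggest that sampling after the iterates are known can help further for some profiles. Sharper constants and experiments are also natural next steps.

## APPENDIX

We first list five lemmas. We then prove them and deduce the results of the main text.

### A. Theoretical Statements

Write $J^*$ for the infimum of $J$ over all designs.

**Lemma 1.** *(i) With probability at least $1-\beta/4$, every design satisfies $J\le3\hat J+3\tau_0$. (ii) With probability at least $1-\beta/4$, $\min\hat J\le2J^*+\tau_0$. (iii) $E[\min\hat J]\le J^*$.*

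**Lemma 2.** *For a fixed design and a fixed $h$, with probability at least $1-\beta/(2k)$,*

$$|\hat R(h)-R(h)|\le\psi(\kappa)\,(R(h)-\alpha)+J(\psi,\kappa).$$

**Lemma 3.** *For every profile $v$, $J^*\le4\Phi(v)$. Also, $J^*\le3\sqrt{\tau R(g)}$.*

The next two lemmas assume $\alpha\le1/4$, $\beta\le1/10$ and $\tau_0\le1$.

The first uses a *planted model*. Fix finitely many pairs $0<\Delta_j\le w_j\le\frac12$. Independently for each $j$, generate a column $(W_j,Y_j,B_{1j},\dots,B_{kj})$ of bits as follows.

- Draw $W_j\sim\mathrm{Bernoulli}(2w_j)$. If $W_j=0$, the whole column is zero.
- If $W_j=1$, the bits $B_{1j},\dots,B_{kj}$ are independent and fair. Under the law $P_0$, $Y_j$ is a further independent fair bit. Under $P_i$, $i\ge1$, $Y_j$ is $B_{ij}$ flipped independently with probability $(1-\Delta_j/w_j)/2$.

An *embedding with cell mass $m$* assigns an instance to $(Y,B)$, for any chosen constant $R_0\in[0,\alpha]$. We require that the reference and heuristic be fixed, that the rollout from each state be a function of at most one bit of $Y$, that $h_i$ be a function of $(B_{ij})_j$, and that

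$$R(h_i)=R_0+X_i,\qquad X_i=m\cdot\#\{j:B_{ij}\ne Y_j\}.$$

Put $A=m\sum_j(w_j-\Delta_j)$ and $\Gamma=m\sum_j\Delta_j$. The mean of $X_i$ is $A$ under $P_i$, and it is $A+\Gamma$ under each of the other laws.

**Lemma 4.** *Suppose that $\Delta_j^2\le\tau w_j/200$ for all $j$ and that $A\le\alpha/100$. Suppose also that under each of $P_0,\dots,P_k$, with probability at least $1-\beta/10$, the instance belongs to a class $\mathcal I$ and all $X_i$ are within $\Gamma/4$ of their means. Then a valid procedure that samples in advance and attains slack $\epsilon$ on $\mathcal I$ has $\epsilon\ge\Gamma/2$. If all $w_j=\frac12$, this holds for all valid procedures.*

**Lemma 5.** *Suppose a class contains a static instance with $c=r$ in which $P(V=0)=0$ and all iterates equal one hypothesis of risk $\alpha$. Then every valid procedure that attains slack $\epsilon$ on the class has $\epsilon\ge\tau_0/14$.*

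### B. Proof of Lemma 1

Put $\ell_0=n\tau_0$ and $G(t)=P(e_g=1,\rho>t)$. Let $N(t)$ count the pilot states in that event. The function $G$ is continuous and nonincreasing, with $G(1)=0$.

For each integer $j\ge0$ for which it is possible, fix $t_j$ with $nG(t_j)=3(j+\ell_0)$. Suppose that $nG(t)>3(N(t)+\ell_0)$ for some $t$. For $j=N(t)$, the point $t_j$ then exists and exceeds $t$, so $N(t_j)\le j$. By Markov's inequality,

$$\Pr[N(t_j)\le j]\le2^jE\big[2^{-N(t_j)}\big]\le2^je^{-3(j+\ell_0)/2}.$$

The sum over $j$ is at most $2e^{-3\ell_0/2}$. Since $e^{\ell_0}\ge4$, this is at most $e^{-\ell_0}=\beta/4$.

Outside this event, $G(t)\le3N(t)/n+3\tau_0$ for all $t$. Taking left limits gives the same bound for $\rho\ge t$, where we may ignore the null set $\rho=0$. A nondecreasing function $\phi:[0,1]\to[0,1]$ equals $\int_0^1\mathbf 1\{\phi>z\}\,dz$, and each set $\{\phi>z\}$ is an upper interval. Hence

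$$E[e_g\phi(\rho)]\le\frac3n\sum_{x\in C_1}e_g(x)\phi(\rho(x))+3\tau_0 .$$

Taking $\phi(t)=\psi(t)\mathbf 1\{t>\kappa\}$ proves (i).

For (ii), fix a design. The variable $F=e_g\phi(\rho)$ lies in $[0,1]$, so $E[e^F]\le e^{2E[F]}$. Markov's inequality gives $\hat J\le2J+\tau_0$ with probability at least $1-e^{-\ell_0}$. Therefore $\Pr[\min\hat J>2J+\tau_0]\le\beta/4$ for each design, and we let $J$ decrease to $J^*$. Part (iii) holds because $E[\hat J]=J$ for each design. ∎

### C. Proof of Lemma 2

Write $\psi$ for $\psi(\rho(x))$, and let $\zeta=e_h-\tilde e_h\in\{-1,0,1\}$. On $\{\rho\le\kappa\}$ we have $|\zeta|=e_h$. On $\{\rho>\kappa\}$ we have $|\zeta|\le e_g$, because the proxy is exact wherever $g$ is correct. Thus

$$E[\psi|\zeta|]\le\psi(\kappa)R(h)+E\big[e_g\psi\mathbf 1\{\rho>\kappa\}\big]. \tag{8}$$

Assume $Z>0$, and let $X$ be the value of $\psi\zeta$ at a draw from (3). Then $|X|\le1$, and

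$$Z\,E[X]=E[\zeta;\psi<1],\qquad Z\,E[X^2]=E[\psi|\zeta|;\psi<1].$$

Since $e^z\le1+z+z^2$ for $|z|\le1$, we have $E[e^{\pm X}]\le\exp(\pm E[X]+E[X^2])$. So, except with probability $2e^{-n\tau}=\beta/(2k)$, the average of $n$ copies of $X$ is within $E[X^2]+\tau$ of $E[X]$. Multiplying by $Z$ gives

$$\big|\hat R(h)-E[\tilde e_h]-E[\zeta;\psi<1]\big|\le E[\psi|\zeta|;\psi<1]+\tau Z.$$

This also holds trivially when $Z=0$.

The unsampled part satisfies $|E[\zeta;\psi=1]|\le E[\psi|\zeta|;\psi=1]$. Since $R(h)=E[\tilde e_h]+E[\zeta]$, we obtain $|\hat R(h)-R(h)|\le E[\psi|\zeta|]+\tau Z$. Now apply (8) and (5). ∎

### D. Proof of Lemma 3

Set $\psi=1$ where $v\le\tau$. Where $v>\tau$ we have $\tau\le w\le1$, and we let $\psi$ be the power of two in $[\frac12\sqrt{\tau/w},\sqrt{\tau/w})$. This function is nondecreasing and has finitely many values. We take its left-continuous version, which changes no integral.

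Let $\kappa$ be the length of the interval $\{v>\theta\}$. Then $\psi(\kappa)\le\min\{\frac12,\sqrt{\tau/\theta}\}$, so $(\psi,\kappa)$ is a design. We bound the three terms of (5).

If $\kappa=0$, the first term vanishes. Otherwise $\theta_\alpha\le\theta<1$, so continuity gives $\alpha=\int\min\{v,\theta_\alpha\}\le\int w$. Since $\tau\le\theta$ and $w\le\theta$,

$$\alpha\psi(\kappa)\le\int_0^1 w\sqrt{\tau/\theta}\le\Phi(v).$$

For the second term, decompose $\psi\mathbf 1_{(\kappa,1]}$ into upper intervals as in Lemma 1 and use the definition of a profile. This gives the bound $\int_\kappa^1v\psi=\int_\kappa^1w\psi\le\Phi(v)$.

The third term is at most $2\int_{\{v>\tau\}}\sqrt{\tau w}\le2\Phi(v)$. This proves the first claim.

For the second claim, take $\kappa=0$ and a constant $\psi$. If $R(g)\le\tau$, then $\psi=1$ gives $J=R(g)\le\sqrt{\tau R(g)}$. Otherwise, rounding $\sqrt{\tau/R(g)}$ down to a power of two gives $J=\psi R(g)+\tau/\psi\le3\sqrt{\tau R(g)}$. ∎

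### E. Proof of Lemma 4

Suppose that $\epsilon<\Gamma/2$, and choose $R_0=\max\{0,\alpha-A-\Gamma/4\}$. Call $h_i$ *planted* under $P_i$. On the event in the hypothesis, every iterate that is not planted has risk at least

$$R_0+A+3\Gamma/4\ge\alpha+\Gamma/2>\alpha+\epsilon.$$

If $R_0>0$, the planted iterate has risk at most $\alpha$ on the same event. If $R_0=0$, Markov's inequality shows that it has risk at most $\alpha$ with probability at least $0.99$.

Let $\mathcal E_i$ be the event that the procedure returns index $i$ with $U\le\alpha+\epsilon$. Validity and the slack assumption give

$$P_i(\mathcal E_i)\ge0.98\,(3/4-\beta)\ge0.6,\qquad\sum_{i=1}^kP_0(\mathcal E_i)\le\beta+\beta/10.$$

Put $\ell=n\tau\ge\ln40$, and fix $i$ with $P_0(\mathcal E_i)\le2\beta/k=8e^{-\ell}$. Consider the record formed by the procedure's random seed, its queried bits, and all of $(W,B)$. By the data processing inequality, the relative entropy of its law under $P_i$ with respect to its law under $P_0$ is at least

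$$0.6\,(\ell-\ln8)-\ln2\ge\ell/20. \tag{9}$$

The law of $(W,B)$ is the same under $P_i$ and $P_0$. The likelihood ratio of the record is therefore the product, over distinct queried columns, of the conditional likelihood ratios of $Y_j$ given $(W,B)$.

A procedure that samples in advance selects each new column using only its seed and previously queried columns. The new column thus has its prior law, and its expected log ratio is

$$2w_j\,\mathrm{kl}\Big(\frac12+\frac{\Delta_j}{2w_j}\,\Big\|\,\frac12\Big)\le\frac{2\Delta_j^2}{w_j}\le\frac\tau{100}.$$

Here we used the bound $\mathrm{kl}(\frac12+z\,\|\,\frac12)\le4z^2$ on the Bernoulli relative entropy. If $w_j=\frac12$, the same value holds conditionally on $(W,B)$, so the procedure may see the list first.

The total over at most $3n$ columns is at most $0.03\,\ell$, which contradicts (9). ∎

### F. Proof of Lemma 5

Let $h$ be the common iterate, let $p=\tau_0/10$, and suppose that $\epsilon<3p/4$. Divide $\{e_h=0,V\ne0\}$ into $M$ parts of equal mass. Reverse the sign of $V$ on each part independently with probability $p$. As $M\to\infty$, the new risk of $h$ converges in probability to $\alpha+p(1-\alpha)>\alpha+\epsilon$.

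Run the procedure with the same seed on the original and modified instances. Given the seed, no part queried in the original run is modified with probability at least

$$(1-p)^{3n}\ge e^{-4np}=(\beta/4)^{0.4}.$$

In that case the two runs coincide. Validity on the modified instances therefore implies, in the limit, that $\beta\ge\frac34(\beta/4)^{0.4}$. This is false for $\beta\le1/10$. Hence $\epsilon\ge3\tau_0/40\ge\tau_0/14$. ∎

### G. Proof of Proposition 1

Take $V\equiv1$ and an integer $q$ with $1-1/q>\alpha+\epsilon_\alpha$. Let $h_t(x)=1$ if the $t$-th base-$q$ digit of $x_1$ is zero, and $h_t(x)=-1$ otherwise. The learner returns $h_{|Q|+1}$. Every iterate has risk $1-1/q$.

For all $h$, use $a_h(x)=a(x)=\frac\omega3(\omega+(1-\omega)x_1)$ and $\mu_h=0.1\,a$. A correctly classified state has score $10$. A misclassified state has score $10(1/a-1)>10$.

If at least $\lceil(1-\alpha)(n_C+1)\rceil$ calibration states are correct, then $\lambda=10$ and $\hat e=2a<\omega$, so the algorithm stops. Otherwise $\lambda=10(1/a(x')-1)$ for some $x'\in C$. Then $\hat e(x)=a(x)/a(x')\ge\omega$ for all $x$, so the algorithm continues.

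The digits are independent, so these stopping events are independent over $t$. Each has probability at least $q^{-n_C}$. Hence $|Q|=\min\{N,n_D\}$ for an almost surely finite $N$ that depends only on $C$.

It remains to check that $\bar\epsilon(j,\delta)\to0$ for fixed $j$. By its definition in [1], $\bar\epsilon(j,\delta)$ is the unique root in $[j/n_D,1]$ of

$$\frac{\delta}{2n_D}\sum_{i=j}^{n_D-1}\frac{F_i(\epsilon)}{F_{n_D}(\epsilon)}+\frac\delta{6n_D}\sum_{i=n_D+1}^{4n_D}\frac{F_i(\epsilon)}{F_{n_D}(\epsilon)}=1,\qquad F_i(\epsilon)=\binom ij(1-\epsilon)^i .$$

At $\epsilon=j/n_D$, the sequence $F_i$ is maximal at $i=n_D$, so the left side is at most $\delta<1$. At any fixed $\epsilon\in(0,1)$, the term $i=j$ tends to infinity with $n_D$. The root therefore tends to zero. The bound in (2) thus converges in probability to $\alpha+\epsilon_\alpha$, which is less than $R(h_f)$. ∎

### H. Proof of Theorem 1

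Condition on $C_1$, the pool and the learner's randomness. This fixes the design and the sequence $h_1,\dots,h_k$ that would be produced if every test failed. The algorithm tests a prefix of that sequence. Conditionally, $C_2$ is still an IID sample from (3).

Apply Lemma 2 to these $k$ hypotheses, together with Lemma 1(i) and (ii). All conclusions hold with probability at least $1-\beta/2-\beta/4-\beta/4$. On this event the chosen design has $J\le\hat\epsilon/4$, so for every $t$,

$$|\hat R(h_t)-R(h_t)|\le\psi(\kappa)(R(h_t)-\alpha)+\hat\epsilon/4 .$$

If $h_t$ passes the test, this gives $(1-\psi(\kappa))(R(h_t)-\alpha)\le\hat\epsilon/2$. Since $\psi(\kappa)\le\frac12$, we get $R(h_t)\le\alpha+\hat\epsilon$. If no iterate passes, then $U=1$. This proves (a).

If $R(h_t)\le\alpha$, the same display gives $\hat R(h_t)\le\alpha+\hat\epsilon/4$, which proves (b).

Finally, Lemma 1(ii) gives $\hat\epsilon\le24(J^*+\tau_0)$, and Lemma 3 proves (c). ∎

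### I. Proof of Theorem 2

Take $g\equiv1$ and $a_g=1-x_1$, so that $\rho(x)=x_1$. Lemma 5 with $V\equiv1$ gives $\epsilon\ge\tau_0/14$.

Now assume $\Phi(v)>0$, and let $t^*$ be half the length of $\{v>0\}$. For a large integer $M$ and $1\le j\le t^*M$, let cell $j$ be $\{(j-\frac12)/M<x_1\le j/M\}$. Its mass is $m=1/(2M)$.

Let $V=-1$ on the cells with $Y_j=1$, and $V=1$ elsewhere. Let $h_i=-1$ on the cells with $B_{ij}=1$ and on a fixed set of mass $R_0$ outside all cells, and $h_i=1$ elsewhere. This is an embedding. With $w$ from (6), choose

$$w_j=\frac{w(j/M)}{200},\qquad\Delta_j=\frac{\min\{w(j/M),\sqrt{\tau w(j/M)}\}}{200}.$$

Then $\Delta_j^2\le\tau w_j/200$. If $\theta=\tau$, then $\Delta_j=w_j$ and $A=0$. Otherwise $\theta=\theta_\alpha$, and monotonicity gives $A\le\frac1{400}\int w\le\alpha/400$. Monotonicity also gives, as $M\to\infty$,

$$\Gamma\to\frac1{400}\int_0^{t^*}\min\{w,\sqrt{\tau w}\}\ge\frac{\Phi(v)}{800}.$$

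Each $X_i$ has variance at most $1/M$. Hence the concentration required in Lemma 4 holds with probability tending to one.

It remains to check the profile. Let $G(t)=P(e_g=1,\rho>t)$, which vanishes for $t\ge t^*$. For $t<t^*$ it is at most $m\sum_{j>tM}Y_j$. Under each of the laws, the $Y_j$ are independent with means $w_j$. This sum therefore has mean at most $\frac1{400}(\int_t^1v+1/M)$.

By Kolmogorov's maximal inequality, its deviation from the mean tends to zero in probability, uniformly in $t$. Since $\int_t^1v\ge\int_{t^*}^1v>0$ for $t<t^*$, the function $v$ is a profile with probability tending to one. Lemma 4 applies for all large $M$ and gives $\epsilon\ge\Phi(v)/1600$. ∎

### J. Proof of Theorem 3

*(a)* Divide $\mathcal X$ into $\lfloor n^{1/d}\rfloor^d$ equal cubes. Label one uniform state in each, and let $g$ take that value on the cube. For a sign $\sigma\in\{-1,0,1\}$, let $p_\sigma(x)$ be the fraction of the cube containing $x$ on which $\operatorname{sgn}V=\sigma$. Then $E[R(g)]=\sum_\sigma E[p_\sigma(1-p_\sigma)]$.

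This tends to zero, because cube averages of an indicator converge to that indicator in $L^1$. By Lemma 1(iii), Lemma 3 and Jensen's inequality,

$$E[\hat\epsilon]\le36\sqrt{\tau E[R(g)]}+12\tau_0=o(n^{-1/2}).$$

*(b)* We refine dyadically as in [19]. To avoid using $H$, we split a prescribed number of cubes at each depth, an idea used for optimization in [22].

Fix a depth $I$ and start from $\mathcal X$. At depth $j=0,\dots,I-1$, label the centers of the cubes present at that depth. Split the

$$N_j=\big\lceil2^{I(d-1)-(I-j)/2}\big\rceil$$

cubes with the smallest $|V|$ at the center, or all of them if there are fewer. Each is split into $2^d$ children.

On each leaf, perform $s^d$ rollouts on a scaled copy of a fixed tensor grid. Interpolate each of the $2(T+1)$ functions in (1) by a polynomial of degree at most $s-1$ in each variable. Define $g$ by substituting these interpolants into (1), and rank states by increasing $|g|$.

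The number of rollouts is $O(2^{I(d-1)})$. We can therefore stay within $n$ rollouts with $2^{-I}=O(n^{-1/(d-1)})$. Bounded values of $n$ are covered by any reference and the profile $v\equiv1$.

The interpolation reproduces Taylor polynomials of degree $s-1$, and its operator norm does not depend on the scale. Maxima and minima do not increase uniform errors. Hence $|g-V|\le K2^{-js}$ on a leaf of depth $j$, where $K=K(d,s,H)$. Also, $V$ is $H$-Lipschitz.

Call a cube of depth $j$ *critical* if $|V|\le(2K+H)2^{-j}$ at its center. Such a cube lies in $\{|V|\le2(K+H)2^{-j}\}$, so there are at most $2H(K+H)2^{j(d-1)}$ of them. Choose a constant $j_0\ge1$ with $2^{j_0(d-3/2)}\ge2H(K+H)$. For $j\le I-j_0$, the number of critical cubes is then at most $N_j$, so all those present are split.

A leaf of depth $j\le I-j_0$ is thus not critical, and on it $|V|>2K2^{-j}\ge2|g-V|$. There $g$ has the correct sign and $|g|\ge|V|/2$. On all other leaves, $|g-V|\le\eta:=K2^{-s(I-j_0)}$. It follows that

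$$\{e_g=1\}\subseteq\{|g|\le\eta\}\subseteq\{|V|\le2\eta\}.$$

All errors of $g$ therefore have rank at most $2H\eta=O(b)$. Theorem 1(c) and (7) finish the proof.

*(c)* Lemma 5 with $V=x_d-\frac12$ gives $\epsilon\ge\tau_0/14$.

For the other term we may assume $\tau\le1$. Otherwise, use the largest $k'$ with $\ln(4k'/\beta)\le n$ and fill the list with repetitions. The new value of $\tau$ is at least $\frac12$, so $\Phi_b$ changes by at most a factor of two.

Let $q=\lceil(14000n)^{1/(d-1)}\rceil$ and $M=q^{d-1}$. Fix a nonzero smooth function $\chi$ supported in $(0,1)^{d-1}$, with $0\le\chi\le1/50$ and all partial derivatives of orders $1,\dots,s$ bounded by $1/d$. Write $x=(x',x_d)$. For $j\in\{0,\dots,q-1\}^{d-1}$, set

$$\chi_j(x')=q^{-s}\chi(qx'-j),\qquad V_Y(x)=x_d-\tfrac12-\sum_jY_j\chi_j(x').$$

The bumps have disjoint supports and $P(|V_Y|\le t)\le2t$. Each static system with $r=c=V_Y$ therefore belongs to $\mathcal S$, and each rollout depends on at most one bit.

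Fix any reference. Let $h_i$ be $V_Y$ with $(B_{ij})_j$ in place of $Y$, and with its sign reversed on $\{x_d<R_0\}$. This is an embedding with cells $\{0<x_d-\frac12<\chi_j(x')\}$. Their total mass is $b'=q^{-s}\|\chi\|_1$. It has the order of $b$ and is at most $b/50$.

For procedures that sample in advance, take

$$w=\min\{1,\max\{\alpha/b',\tau\}\},\qquad w_j=\frac w{200},\qquad\Delta_j=\frac{\sqrt{\tau w}}{200}.$$

Then $\Gamma=\Phi_{b'}/200$. Either $w=\tau$ and $A=0$, or $w\le\alpha/b'$ and $A\le\alpha/200$.

For arbitrary procedures and $\alpha\ge b$, take instead $w_j=\frac12$ and $\Delta_j=\sqrt\tau/20$. Then $A\le b'/2\le\alpha/100$, and $\Gamma=b'\sqrt\tau/20$ has the order of $\Phi_b$.

In both cases $\Delta_j^2/w_j=\tau/200$. Each $X_i/m$ is binomial with $M$ trials and success probability at most $w_j$. By Bernstein's inequality, $X_i$ deviates from its mean by more than $\Gamma/4$ with probability at most

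$$2\exp\Big(-\frac{M\Delta_j^2}{35w_j}\Big)=2e^{-M\tau/7000}\le2e^{-2n\tau}\le\frac{\beta}{10k}.$$

A union bound verifies the hypothesis of Lemma 4, which gives $\epsilon\ge\Gamma/2$. Together with $\epsilon\ge\tau_0/14$, this proves (c). ∎
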